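\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assertion}{Assertion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\wtime}[2]{T\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\textbf{On the exact cost of symmetry for $n$-round rendezvous\\ on the complete graph}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players look for each other on $n$ locations, of which they have no common numbering. Each of them visits one location per round, and both have to use the same randomized strategy. We study the game that is stopped after $n$ rounds, where failing to meet counts as waiting time $n+1$.

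Bonamy, Pilipczuk and Sereni proved that for every $n\geq 2$ the expected waiting time in this game is at least $\frac{n+1}{2}+\eps n$ with $\eps=2^{-36}$. Here $\frac{n+1}{2}$ is the optimum for players who may use different strategies.

We solve the stopped game exactly for every $n\geq 2$. It is optimal to play as proposed by Anderson and Weber: stay put with a suitable probability, and otherwise tour all the locations. For $n\geq 4$, every optimal strategy has this form. It follows that the best possible constant in the bound above is $\eps=\frac{\eu-2}{4(\eu-1)}=0.1045\ldots$. We also determine, for all $2\leq h\leq n$, the largest probability of meeting within $h$ rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a rendezvous problem, two players who have lost each other cooperate in order to meet soon. The basic discrete instance was posed by Alpern in 1976; see his survey~\cite{Alpern02} for its history and variants. There are $n$ locations, and a player can travel between any two of them in one round, so the game takes place on a complete graph. The locations carry no names known to both players. One asks for the least expected number of rounds until the players are in the same place.

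If the players can agree on roles beforehand, the answer is $\frac{n+1}{2}$, as shown by Anderson and Weber~\cite{AW}: one player should wait while the other tours the locations. In the \emph{symmetric} problem both players have to follow one randomized strategy, with independent random choices. For this case Anderson and Weber suggested drawing the roles at random. After an unsuccessful first round, time is cut into blocks of $n-1$ rounds. In each block a player remains at her initial location with probability $\theta$, and otherwise tours the other locations in a random order. For the best $\theta$ and large $n$, the expected waiting time is about $0.8289n$.

When the number of rounds is unlimited, this strategy is optimal for $n=2$~\cite{AW} and for $n=3$~\cite{Weber12}, and for no larger $n$. It was beaten by Weber~\cite{Weber09} for $n=4$, and by Cembrano, Fischer and Klimm~\cite{CFK1} for every $n\geq 4$. Very recently, Du~\cite{Du} and Cembrano, Fischer and Klimm~\cite{CFK2} showed that it is not asymptotically optimal either.

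Apart from computations for very small $n$ (see~\cite{CFK1,Du}), the known lower bounds are of two kinds. Those of the first kind are asymptotic. Dani, Hayes, Moore and Russell~\cite{DHMR} proved that for $h\leq n$, an Anderson-Weber strategy maximizes the probability of meeting within $h$ rounds up to an additive error $o(1)$. They deduced a lower bound of $0.6389n-o(n)$ for the unlimited game, of which the first $n$ rounds account for about $0.6028n$. By a computer-assisted argument, Du~\cite{Du} raised the bound for the unlimited game to $0.8115n-o(n)$.

Bounds of the second kind hold for each $n$. Bonamy, Pilipczuk and Sereni~\cite{BPS} considered the game stopped after $n$ rounds. Their main theorem states that for every $n\geq 2$, the expected waiting time of symmetric players in this game, and hence in the unlimited one, is at least $\frac{n+1}{2}+\eps n$ with $\eps=2^{-36}$. The journal version, written with Weber~\cite{BPSW}, adds an argument giving the constant $1/3600$ for $n\geq 16$.

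\paragraph*{Our contribution.}
We determine the value of the stopped game of~\cite{BPS} for every $n\geq 2$. In contrast with the unlimited game, an Anderson-Weber strategy is exactly optimal, and for $n\geq 4$ there are no other optimal strategies. As a consequence, the theorem of~\cite{BPS} holds with
\[\eps=\frac{\eu-2}{4(\eu-1)}=0.1045\ldots\]
and with no larger constant; see Theorem~\ref{thm:main} in Section~\ref{sec:model}. The proof also solves the game stopped after $h$ rounds, for any $2\leq h\leq n$. In the same range we find the largest probability of meeting within $h$ rounds, which removes the error term from the theorem of Dani et al. No proof relies on a computer.

These exact results concern at most $n$ rounds. For the unlimited game they imply a lower bound of $0.64n$ for every $n\geq 2$, but they do not improve Du's asymptotic bound for that game.

Let us describe the argument. Arguments in~\cite{BPS,DHMR,Du} use a threshold to classify the behaviour of a player as waiting or searching. We use none, and instead look at two rounds at a time. Suppose that a player is at the same location in both rounds with probability $p$. Then with probability $p^2$ the players test the same pair of locations twice, so the later round is wasted. With probability $(1-p)^2$ they test two disjoint pairs. The later round is then partly wasted, because the two tests may both succeed. We bound the total waste from below by a weighted count of these two events, with weights chosen so that equality holds whenever each player either stays put or tours. It then remains to minimize a quadratic polynomial in $p$. The main difficulty is that a repeated test contributes to many pairs of rounds, and we deal with it by a discharging argument.

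Viewing the tests as edges of a bipartite graph and counting disjoint pairs of edges is an idea from~\cite{BPS}. Replacing the cost by a smaller convex quadratic form that is tight at the Anderson-Weber strategy is the method used by Weber~\cite{Weber12} for three locations.

\section{The model and the results}\label{sec:model}

We use the model of~\cite{BPS}. Players $A$ and $B$ each number the locations privately by $[n]=\{1,\ldots,n\}$. A \emph{tactic} is a map $\tau\colon[n]\to[n]$, which sends a round to the location visited in it. A \emph{strategy} is a probability distribution on tactics, and $\Sigma_n$ is the set of strategies. The two numberings are related by a uniformly random permutation $\pi$ of $[n]$, the \emph{binding}. For tactics $\tau_A,\tau_B$, the waiting time is
\[T=\min\bigl(\{\,i\in[n]\colon \pi(\tau_A(i))=\tau_B(i)\,\}\cup\{n+1\}\bigr).\]
We denote this variable by $\wtime{\sigma}{\sigma}$ when $\tau_A$ and $\tau_B$ are drawn from $\sigma$, independently of each other and of~$\pi$.

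An \emph{Anderson-Weber strategy with parameter $\theta$} is a strategy whose tactic is constant with probability $\theta$ and injective with probability $1-\theta$. Since the binding is uniform, it does not matter which constant and injective tactics are used.

Let $d_r=\sum_{i=0}^r(-1)^i/i!$ be the probability that a uniformly random permutation of $[r]$ has no fixed point. Recall that $d_2=\frac12$, that $\frac13\leq d_r\leq\frac38$ for $r\geq 3$, and that $|d_r-1/\eu|\leq 1/(r+1)!$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $n\geq 2$ we have
\[\min_{\sigma\in\Sigma_n}\Exp\wtime{\sigma}{\sigma}=\frac{n+1}{2}+\theta_n\cdot\frac{n-1}{2},
\qquad\text{where}\qquad
\theta_n=\frac{(n+1)\left(\frac12-d_{n+1}\right)}{n-(n+1)d_{n+1}}.\]
The minimum is attained by the Anderson-Weber strategies with parameter $\theta_n$, and for $n\geq 4$ by no other strategy. Moreover, $\eps=\frac{\eu-2}{4(\eu-1)}$ is the largest constant such that
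\[\Exp\wtime{\sigma}{\sigma}\geq\frac{n+1}{2}+\eps n\qquad\text{for all }n\geq 2\text{ and }\sigma\in\Sigma_n.\]
\end{theorem}

For $n=2,3,4$ the minimum is $\frac74,\frac73,\frac{77}{26}$, with $\theta_n=\frac12,\frac13,\frac4{13}$.

We derive Theorem~\ref{thm:main} from a statement about the game stopped after $h\leq n$ rounds. For $0\leq k\leq n-1$, let $g_k$ be the probability that a uniformly random permutation of $[n-1]$ fixes at least one of $1,\ldots,k$.

\begin{theorem}\label{thm:horizon}
Let $2\leq h\leq n$, and put $\alpha=\binom h2$ and $\beta=\sum_{k=1}^{h-1}(h-k)g_k$. Then
\[\min_{\sigma\in\Sigma_n}\Exp\min\bigl(\wtime{\sigma}{\sigma},h+1\bigr)=\sum_{t=0}^h\Bigl(1-\frac tn\Bigr)+\frac1n\cdot\frac{\alpha\beta}{\alpha+\beta}.\]
The minimum is attained by every strategy whose tactic is constant on $[h]$ with probability $\frac{\beta}{\alpha+\beta}$ and injective on $[h]$ otherwise. For $n\geq 4$ it is attained by no other strategy.
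\end{theorem}

The same approach gives the exact form of the theorem of Dani et al.~\cite{DHMR}.

\begin{theorem}\label{thm:deadline}
Let $2\leq h\leq n$, and put $\alpha'=h-1$ and $\beta'=\sum_{k=1}^{h-1}g_k$. Then
\[\min_{\sigma\in\Sigma_n}\Pb\bigl(\wtime{\sigma}{\sigma}>h\bigr)=1-\frac hn+\frac1n\cdot\frac{\alpha'\beta'}{\alpha'+\beta'},\]
and the minimum is attained by the Anderson-Weber strategies with parameter $\frac{\beta'}{\alpha'+\beta'}$. For $h=n$ it equals $\bigl(\frac{n}{n-1}+\frac1{d_n}\bigr)^{-1}$.
\end{theorem}

In the \emph{unlimited game}, tactics are infinite sequences of locations and the players continue until they meet.

\begin{corollary}\label{cor:unlimited}
For every $n\geq 2$, if both players use the same strategy in the unlimited game, then the expected waiting time is larger than $0.64n$.
\end{corollary}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:horizon}}\label{sec:proof}

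From now on we fix $n$ and $h$ with $2\leq h\leq n$, and we write $m=n-1$.

\subsection{Equal and disjoint edges}

Consider two tactics $\tau_A,\tau_B$. For $0\leq k\leq h-1$ let
\[e_k=(\tau_A(k+1),\tau_B(k+1))\in[n]\times[n].\]
We call such pairs \emph{edges}. The indices are shifted so that $e_k$ has exactly $k$ predecessors. Two edges are \emph{disjoint} if they differ in both coordinates. A permutation $\pi$ \emph{hits} the edge $(x,y)$ if $\pi(x)=y$. Define the \emph{loss} at index $k$ as
\[\rho_k=\Pb\bigl(\pi\text{ hits one of }e_0,\ldots,e_{k-1}\bigm|\pi\text{ hits }e_k\bigr),\]
so that $\rho_0=0$. Every edge is hit with probability $\frac1n$, hence $\Pb(T=k+1)=(1-\rho_k)/n$. Therefore
\begin{equation}\label{eq:tail}
\Pb(T>t)=1-\frac tn+\frac1n\sum_{k=1}^{t-1}\rho_k\qquad\text{for }0\leq t\leq h.
\end{equation}
Summing over $t$ and writing $w_k=h-k$, we get
\begin{equation}\label{eq:mean}
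\Exp\min(T,h+1)=\sum_{t=0}^h\Bigl(1-\frac tn\Bigr)+\frac1n\sum_{k=1}^{h-1}w_k\rho_k.
\end{equation}
Conditionally on hitting $e_k$, the rest of $\pi$ is a uniformly random bijection between two sets of size $m$. Thus for $1\leq k\leq h-1$,
\begin{equation}\label{eq:pure}
\rho_k=\begin{cases}
1&\text{if both tactics are constant on }[h],\\
g_k&\text{if both tactics are injective on }[h],\\
0&\text{if one is constant and the other is injective on }[h].
\end{cases}
\end{equation}

For general tactics we will compare the losses with the counts
\[s_k=|\{\,i<k\colon e_i=e_k\,\}|\qquad\text{and}\qquad u_k=|\{\,i<k\colon e_i\text{ and }e_k\text{ are disjoint}\,\}|,\]
where $i$ ranges over $0,\ldots,k-1$. The symmetry requirement enters our lower bounds only through the next lemma.

\begin{lemma}\label{lem:average}
Let $\lambda>0$ and $\omega_1,\ldots,\omega_{h-1}\geq 0$. If $\tau_A$ and $\tau_B$ are drawn independently from the same strategy, then
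\[\Exp\sum_{k=1}^{h-1}\omega_k(\lambda s_k+u_k)\geq\frac{\lambda}{1+\lambda}\sum_{k=1}^{h-1}k\omega_k.\]
\end{lemma}
\begin{proof}
Fix $i<k$ and let $p=\Pb(\tau_A(i+1)=\tau_A(k+1))$. The edges $e_i$ and $e_k$ are equal with probability $p^2$ and disjoint with probability $(1-p)^2$. We have
\[\lambda p^2+(1-p)^2=\frac{\lambda}{1+\lambda}+(1+\lambda)\Bigl(p-\frac1{1+\lambda}\Bigr)^2\geq\frac{\lambda}{1+\lambda}.\]
Multiply by $\omega_k$ and sum over all $i<k$.
\end{proof}

For the rest of Section~\ref{sec:proof} we take
\[\alpha=\sum_{k=1}^{h-1}w_k,\qquad \beta=\sum_{k=1}^{h-1}w_kg_k,\qquad \lambda=\frac\alpha\beta,\qquad \omega_k=\frac{w_kg_k}{k}.\]
These $\alpha$ and $\beta$ are the ones from Theorem~\ref{thm:horizon}. Most of our work goes into the following inequality.

\begin{lemma}\label{lem:key}
For all tactics $\tau_A,\tau_B$ we have
\begin{equation}\label{eq:key}
\sum_{k=1}^{h-1}w_k\rho_k\geq\sum_{k=1}^{h-1}\omega_k(\lambda s_k+u_k).
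\end{equation}
The inequality is strict if $n\geq4$ and $\tau_A=\tau_B$ is neither constant nor injective on $[h]$.
\end{lemma}

We first deduce the two theorems from it.

\begin{proof}[Proof of Theorem~\ref{thm:horizon} assuming Lemma~\ref{lem:key}]
Since $\sum_kk\omega_k=\beta$, Lemmas~\ref{lem:average} and~\ref{lem:key} show that for every strategy,
\begin{equation}\label{eq:lower}
\Exp\sum_{k=1}^{h-1}w_k\rho_k\geq\frac{\lambda\beta}{1+\lambda}=\frac{\alpha\beta}{\alpha+\beta}.
\end{equation}
By~\eqref{eq:mean}, this is the required lower bound. Suppose that the tactic is constant on $[h]$ with probability $p$ and injective on $[h]$ otherwise. By~\eqref{eq:pure}, the left side of~\eqref{eq:lower} is then
\[\alpha p^2+\beta(1-p)^2=\frac{\alpha\beta}{\alpha+\beta}+(\alpha+\beta)\Bigl(p-\frac{\beta}{\alpha+\beta}\Bigr)^2,\]
so such a strategy is optimal exactly when $p=\frac{\beta}{\alpha+\beta}$.

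Finally, let $n\geq 4$ and suppose that some tactic of positive probability is neither constant nor injective on $[h]$. With positive probability both players draw this tactic, and then~\eqref{eq:key} is strict. Hence~\eqref{eq:lower} is strict as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:horizon}]
Take $h=n$, so that $\sum_{t=0}^n(1-\frac tn)=\frac{n+1}2$ and $\alpha/n=\frac{n-1}{2}$. To compute $\beta$, let both players use the identity tactic. By~\eqref{eq:mean} and~\eqref{eq:pure} we have $\Exp T=\frac{n+1}2+\beta/n$. On the other hand, for $0\leq t\leq n$, the number $\Pb(T>t)/(n+1)$ is the probability that $t+1$ is the least fixed point of a uniformly random permutation of $[n+1]$. Summing over $t$ gives $\Exp T=(n+1)(1-d_{n+1})$. Thus
\[\beta/n=(n+1)c_n,\qquad\text{where }c_n=\tfrac12-d_{n+1}.\]
It follows that $\frac{\beta}{\alpha+\beta}=\theta_n$, and Theorem~\ref{thm:horizon} gives the value of the game and the optimal strategies.

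Write this value as $\frac{n+1}2+\eps_nn$, and put $c=\frac12-\frac1\eu$. Then
\[\frac1{\eps_n}=\frac{n^2}{\alpha}+\frac{n^2}{\beta}=\frac{2n}{n-1}+\frac{n}{(n+1)c_n}\ \xrightarrow[n\to\infty]{}\ 2+\frac1c=\frac1\eps.\]
So no constant larger than $\eps$ works, and it remains to check that $\eps_n\geq\eps$ for all $n$. We have $\eps_2=\frac18$ and $\eps_3=\frac19$, both larger than $\eps$. For $n\geq4$, the numbers $c_n$ and $c$ lie in $[\frac18,\frac16]$ and differ by at most $1/(n+2)!$. Hence
\[\frac1{\eps_n}-\frac1\eps=\frac2{n-1}+\Bigl(\frac1{c_n}-\frac1c\Bigr)-\frac1{(n+1)c_n}\leq\frac{2}{n-1}+\frac{64}{(n+2)!}-\frac6{n+1}<0,\]
because $\frac2{n-1}<\frac4{n+1}$ and $\frac{64}{(n+2)!}<\frac2{n+1}$.
\end{proof}

The remainder of this section is devoted to Lemma~\ref{lem:key}.

\subsection{Many disjoint edges give a high loss}

Among sets of at most $m$ edges of a given size in $[m]\times[m]$, a matching is the least likely to be hit. This is a known fact about permanents (see~\cite{BGM}), and we include the short proof.

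\begin{lemma}\label{lem:matching}
If $F\subseteq[m]\times[m]$ has size $a\leq m$, then a uniformly random permutation of $[m]$ hits some edge of $F$ with probability at least $g_a$.
\end{lemma}
\begin{proof}
Suppose that $(x,y)\in F$ shares its first coordinate with another edge of $F$. As $a\leq m$, some $x'\in[m]$ is the first coordinate of no edge of $F$. Let $F'$ be obtained from $F$ by replacing $(x,y)$ with $(x',y)$.

A permutation $\pi$ that hits $F'$ but not $F$ satisfies $\pi(x')=y$. Exchanging its values at $x$ and $x'$ gives a permutation that hits $F$ but not $F'$, and this map is injective. So $F$ is at least as likely to be hit as $F'$.

The replacement increases the number of distinct first coordinates and does not change the second coordinates. By repeating it, and then doing the same for second coordinates, we arrive at $a$ pairwise disjoint edges. Such a set is hit with probability $g_a$.
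\end{proof}

Call an index $k$ a \emph{repeat} if $s_k\geq 1$, and \emph{fresh} otherwise.

\begin{lemma}\label{lem:loss}
If $k$ is a repeat, then $\rho_k=1$. If $k$ is fresh and exactly $a$ distinct edges among $e_0,\ldots,e_{k-1}$ are disjoint from $e_k$, then $\rho_k\geq g_a$.
\end{lemma}
\begin{proof}
The first statement is immediate. For the second, condition on $\pi$ hitting $e_k$ and apply Lemma~\ref{lem:matching} to the rest of $\pi$, noting that $a\leq k\leq m$.
\end{proof}

For $1\leq k\leq m$, let $\Delta_k=g_k-g_{k-1}$. This is the probability that $k$ is the least fixed point of a uniformly random permutation of $[m]$, so
\begin{equation}\label{eq:delta}
\Delta_k=\frac1m\cdot\Pb\bigl(\text{a uniformly random permutation of }[m-1]\text{ fixes none of }1,\ldots,k-1\bigr).
\end{equation}
In particular $\frac1m=\Delta_1\geq\Delta_2\geq\cdots\geq\Delta_m\geq0$. Thus the sequence $(g_k)$ is non-decreasing and concave. Since $g_0=0$, the ratio $g_k/k$ is non-increasing.

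\subsection{Balanced charges give the key inequality}

If there are no repeats, then Lemma~\ref{lem:loss} and concavity give $w_k\rho_k\geq w_kg_{u_k}\geq\omega_ku_k$, and~\eqref{eq:key} holds term by term. In general it does not, because $s_k$ and $u_k$ count earlier edges with multiplicity. To compensate, every repeat will pass an amount $y_l$ of its weighted loss to each later index $l$.

\begin{definition}\label{def:charges}
Real numbers $x_k,y_k$ for $1\leq k\leq h-1$, with $x_1=y_1=0$, are \emph{balanced charges} if
\begin{align}
\lambda\omega_k+(k-1)x_k+\sum_{l=k+1}^{h-1}y_l&=w_k&&\text{for }1\leq k\leq h-1,\tag{B1}\label{B1}\\
x_k+y_k&=\lambda\omega_k&&\text{for }2\leq k\leq h-1,\tag{B2}\label{B2}\\
x_k&\geq\omega_k&&\text{for }2\leq k\leq h-1,\tag{B3}\label{B3}\\
y_k&\geq w_k\cdot\frac{g_k-g_1}{k-1}&&\text{for }2\leq k\leq h-1.\tag{B4}\label{B4}
\end{align}
They are \emph{strictly balanced} if, in addition, all the inequalities in~\eqref{B3} and~\eqref{B4} are strict.
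\end{definition}

Note that balanced charges are non-negative.

\begin{lemma}\label{lem:discharge}
If balanced charges exist, then~\eqref{eq:key} holds for all tactics. If strictly balanced charges exist, then~\eqref{eq:key} is strict whenever $\tau_A=\tau_B$ is neither constant nor injective on $[h]$.
\end{lemma}
\begin{proof}
Let $r_k$ be the number of repeats smaller than $k$, and define
\[z_k=\begin{cases}\lambda\omega_k+(k-1)x_k+r_ky_k&\text{if $k$ is a repeat,}\\ w_k\rho_k+r_ky_k&\text{if $k$ is fresh.}\end{cases}\]
For a repeat $k$ we have $w_k\rho_k=w_k$. Expanding each such term by~\eqref{B1} shows that
\[\sum_{k=1}^{h-1}w_k\rho_k=\sum_{k=1}^{h-1}z_k.\]
So it suffices to prove that for $1\leq k\leq h-1$,
\begin{equation}\label{eq:local}
z_k\geq\omega_k(\lambda s_k+u_k).
\end{equation}
Let first $k=1$. If it is a repeat, then both sides equal $\lambda\omega_1$. If it is fresh, then $s_1=0$, $u_1\in\{0,1\}$, and Lemma~\ref{lem:loss} gives $z_1\geq w_1g_1u_1=\omega_1u_1$. From now on let $k\geq2$.

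Suppose that $k$ is a repeat. Of the $s_k$ earlier occurrences of $e_k$, all but the first are repeats, so $r_k\geq s_k-1$. Also $k-1\geq(s_k-1)+u_k$. By~\eqref{B2} and~\eqref{B3},
\begin{equation}\label{eq:repeat}
z_k\geq\lambda\omega_k+(s_k-1)(x_k+y_k)+u_kx_k=\lambda\omega_ks_k+u_kx_k\geq\omega_k(\lambda s_k+u_k).
\end{equation}

Suppose that $k$ is fresh, so $s_k=0$. We may assume that $u_k\geq1$. Let $a$ be the number of distinct edges at the $u_k$ earlier indices whose edge is disjoint from $e_k$. Then $1\leq a\leq u_k\leq k$ and $r_k\geq u_k-a$. Put $\gamma=\frac{g_k-g_1}{k-1}$. Concavity gives $g_a\geq g_1+(a-1)\gamma$. By Lemma~\ref{lem:loss} and~\eqref{B4},
\begin{equation}\label{eq:fresh}
z_k\geq w_kg_a+(u_k-a)y_k\geq w_k\bigl(g_1+(u_k-1)\gamma\bigr)\geq w_k\cdot\frac{u_kg_k}{k}=\omega_ku_k.
\end{equation}
For the third inequality, note that both sides are affine in $u_k$, and that it holds for $u_k=1$ and for $u_k=k$. This proves~\eqref{eq:local}.

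Now assume that the charges are strictly balanced and that $\tau_A=\tau_B$ is neither constant nor injective on $[h]$. Then any two of the edges are equal or disjoint. Let $k$ be the least index such that $e_0,\ldots,e_k$ are neither all equal nor all distinct; we have $k\geq 2$. If $e_0,\ldots,e_{k-1}$ are all distinct, then $k$ is a repeat with $u_k=k-1>0$, and the last inequality in~\eqref{eq:repeat} is strict. If they are all equal, then $k$ is fresh with $u_k-a=k-1>0$, and the second inequality in~\eqref{eq:fresh} is strict.
\end{proof}

\subsection{Finding balanced charges}

We first solve the equations~\eqref{B1} and~\eqref{B2}. For a sequence $f=(f_1,\ldots,f_{h-1})$ and $1\leq k\leq h-1$, put
\[\overline f=\frac1\alpha\sum_{i=1}^{h-1}w_if_i\qquad\text{and}\qquad\Phi_k(f)=\frac1k\sum_{i=1}^kw_i\bigl(\overline f-f_i\bigr).\]
Each $\Phi_k$ is linear and vanishes on constant sequences, and $\Phi_{h-1}=0$. Note that $\overline g=1/\lambda$. Let
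\[Y_k=\lambda\Phi_k(g)=\frac1k\sum_{i=1}^kw_i(1-\lambda g_i).\]
Define $x_1=y_1=0$ and
\begin{equation}\label{eq:xy}
y_k=Y_{k-1}-Y_k,\qquad x_k=\lambda\omega_k-y_k\qquad\text{for }2\leq k\leq h-1.
\end{equation}

\begin{lemma}\label{lem:equations}
The numbers~\eqref{eq:xy} satisfy~\eqref{B1} and~\eqref{B2}. Moreover, $kx_k=w_k-Y_{k-1}$ for $2\leq k\leq h-1$.
\end{lemma}
\begin{proof}
Condition~\eqref{B2} holds by definition. As $Y_{h-1}=0$, we have $\sum_{l>k}y_l=Y_k$. So for $k=1$ the left side of~\eqref{B1} is $\lambda w_1g_1+Y_1=w_1$. For $k\geq2$ it is
\[k\lambda\omega_k-(k-1)y_k+Y_k=\lambda w_kg_k+kY_k-(k-1)Y_{k-1}=w_k.\]
Substituting~\eqref{B2} into~\eqref{B1} gives $w_k=kx_k+y_k+Y_k=kx_k+Y_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:strict}
If $n\geq4$, then the numbers~\eqref{eq:xy} are strictly balanced charges.
\end{lemma}

The proof takes up the rest of this subsection, in which $m\geq3$. We need some estimates on $(g_k)$ and two properties of the functionals $\Phi_k$. Put $\eta=\frac1{m-2}$.

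\begin{assertion}\label{as:g}
The ratio $g_k/(k+\eta)$ is non-increasing for $1\leq k\leq m$, and at $k=1$ it equals $\frac{m-2}{m(m-1)}$. Moreover, for $2\leq k\leq m$,
\begin{align}
g_k&<\frac{k+3\eta}{m+2+3\eta}=\frac{(m-2)k+3}{m^2-1},\label{G1}\\
\frac{g_k-g_1}{k-1}&\leq\frac{3m-3-k}{3m(m-1)},\label{G2}\\
\Delta_k&\geq\frac1{3m}\Bigl(2-\frac{k-1}{m-1}\Bigr).\label{G3}
\end{align}
\end{assertion}
\begin{proof}
From~\eqref{eq:delta} we get
\[\Delta_2=\frac{m-2}{m(m-1)},\qquad\Delta_3=\frac{m^2-5m+7}{m(m-1)(m-2)},\qquad g_1=\frac1m=(1+\eta)\Delta_2.\]
Thus $g_k/(k+\eta)$ is the average of the first $k$ terms of the non-increasing sequence $\Delta_2,\Delta_2,\Delta_3,\ldots,\Delta_m$, taken with weights $1+\eta,1,\ldots,1$. This proves the first statement.

For $k=2$, inequality~\eqref{G1} reads $\frac{2m-3}{m(m-1)}<\frac{2m-1}{m^2-1}$, that is, $2m^2-m-3<2m^2-m$. For $m=k=3$ it reads $\frac23<\frac34$. For $m\geq4$ we have
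\[m(m-2)^2-(m+1)(m^2-5m+7)=2m-7>0.\]
Hence $\Delta_k\leq\Delta_3\leq\frac{m-2}{m^2-1}$ for $k\geq3$, and~\eqref{G1} follows by induction on $k$.

By the Bonferroni inequalities and the bound $\binom k3\leq\frac{m-2}3\binom k2$,
\[g_k\leq\frac km-\frac{\binom k2}{m(m-1)}+\frac{\binom k3}{m(m-1)(m-2)}\leq\frac km-\frac{k(k-1)}{3m(m-1)}.\]
This gives~\eqref{G2}.

For $m=3$ we have $\Delta_2=\Delta_3=\frac16$, and~\eqref{G3} holds. Let $m\geq4$. The event in~\eqref{eq:delta} occurs if the permutation has no fixed point, and also if its only fixed point is one of $k,\ldots,m-1$. Therefore
\[m\Delta_k\geq d_{m-1}+\frac{m-k}{m-1}\,d_{m-2}\geq\frac13\Bigl(1+\frac{m-k}{m-1}\Bigr),\]
which is~\eqref{G3}.
\end{proof}

\begin{assertion}\label{as:monotone}
If $f$ is non-decreasing, then $\Phi_k(f)$ is non-increasing in $k$.
\end{assertion}
\begin{proof}
Up to an additive constant, $f$ is a non-negative combination of sequences that equal $-1$ for $i\leq a$ and $0$ for $i>a$, where $1\leq a\leq h-2$. So we may assume that $f$ is one of these. Let $S_k=w_1+\cdots+w_k$, and note that $S_k\leq\alpha$. Then $\overline f=-S_a/\alpha$, and
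\[\Phi_k(f)=\frac{S_k}{k}\Bigl(1-\frac{S_a}\alpha\Bigr)\quad\text{for }k\leq a,\qquad\qquad
\Phi_k(f)=\frac{S_a}{k}\Bigl(1-\frac{S_k}\alpha\Bigr)\quad\text{for }k\geq a.\]
Both expressions are non-increasing in $k$, because $S_k/k$ decreases and $S_k$ increases.
\end{proof}

\begin{assertion}\label{as:sums}
For the sequences $P_i=i$ and $Q_i=\binom i2$ we have
\[\overline P=\frac{h+1}3,\qquad\Phi_k(P)=\frac{w_k(w_k-1)}3,\qquad\Phi_k(Q)=\frac{w_k(w_k-1)(2h+3k-1)}{24}.\]
Consequently, for $2\leq k\leq h-1$,
\[\Phi_{k-1}(P)-\Phi_k(P)=\frac{2w_k}3\qquad\text{and}\qquad\Phi_{k-1}(Q)-\Phi_k(Q)=\frac{w_k(h+9k-5)}{24}.\]
\end{assertion}
\begin{proof}
The standard formulas for sums of powers give
\begin{gather*}
\frac1k\sum_{i=1}^kw_i=\frac{2h-k-1}2,\qquad\frac1k\sum_{i=1}^kw_iP_i=\frac{(k+1)(3h-2k-1)}6,\\
\frac1k\sum_{i=1}^kw_iQ_i=\frac{(k^2-1)(4h-3k-2)}{24}.
\end{gather*}
Taking $k=h-1$ yields $\overline P=\frac{h+1}3$ and $\overline Q=\frac{(h+1)(h-2)}{12}$. Hence
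\begin{align*}
6\,\Phi_k(P)&=(h+1)(2h-k-1)-(k+1)(3h-2k-1)=2(h-k)(h-k-1),\\
24\,\Phi_k(Q)&=(h+1)(h-2)(2h-k-1)-(k^2-1)(4h-3k-2)\\
&=(h-k)(h-k-1)(2h+3k-1).
\end{align*}
The formulas for the differences follow, using $w_{k-1}=w_k+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
By Lemma~\ref{lem:equations}, we only need the strict forms of~\eqref{B3} and~\eqref{B4}. Fix $k$ with $2\leq k\leq h-1$, and recall that $h\leq m+1$. Let $f_i=i+\eta$, so that $\overline f=\frac{h+1+3\eta}3$.

We begin with~\eqref{B3}. By Assertion~\ref{as:g}, the ratio $g_i/f_i$ is non-increasing. Hence the ratio $\sum_{i\leq l}w_ig_i\big/\sum_{i\leq l}w_if_i$ is non-increasing in $l$. For $l=h-1$ it equals $\overline g/\overline f$, so for $l=k-1$ it is at least this large. Together with Assertion~\ref{as:sums}, this gives
\begin{align*}
Y_{k-1}&=\frac1{k-1}\sum_{i=1}^{k-1}w_i\Bigl(1-\frac{g_i}{\overline g}\Bigr)\leq\frac1{k-1}\sum_{i=1}^{k-1}w_i\Bigl(1-\frac{f_i}{\overline f}\Bigr)=\frac{\Phi_{k-1}(P)}{\overline f}\\
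&=\frac{w_k(h+1-k)}{h+1+3\eta}=w_k\Bigl(1-\frac{k+3\eta}{h+1+3\eta}\Bigr).
\end{align*}
Since $h+1\leq m+2$, inequality~\eqref{G1} now yields $Y_{k-1}<w_k(1-g_k)$. By Lemma~\ref{lem:equations} we get $kx_k>w_kg_k$, that is, $x_k>\omega_k$.

We turn to~\eqref{B4}. By~\eqref{G3}, the sequence
\[g-\frac1{3m}\Bigl(2P-\frac{Q}{m-1}\Bigr)\]
is non-decreasing. Applying Assertion~\ref{as:monotone} to it and using Assertion~\ref{as:sums}, we obtain
\[\frac{y_k}\lambda=\Phi_{k-1}(g)-\Phi_k(g)\geq\frac{w_k}{3m}\Bigl(\frac43-\frac{h+9k-5}{24(m-1)}\Bigr)\geq w_k\cdot\frac{31m-9k-28}{72m(m-1)}.\]
The last expression is positive, as $k\leq m$. Next, the first statement of Assertion~\ref{as:g} gives
\[\frac1\lambda=\overline g\leq\frac{m-2}{m(m-1)}\cdot\overline f\leq\frac{m-2}{m(m-1)}\cdot\frac{m+2+3\eta}3=\frac{m+1}{3m}.\]
Combining the last two displays with~\eqref{G2}, we conclude that
\[\frac{y_k}{w_k}-\frac{g_k-g_1}{k-1}\geq\frac{31m-9k-28}{24(m^2-1)}-\frac{3m-3-k}{3m(m-1)}=\frac{7m^2-28m+24-km+8k}{24m(m^2-1)}.\]
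Since $2\leq k\leq m$, the numerator is at least $6m^2-28m+40$. This quadratic has negative discriminant, so it is positive.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $n\geq4$, both statements follow from Lemmas~\ref{lem:discharge} and~\ref{lem:strict}. For $n\leq3$, by Lemmas~\ref{lem:discharge} and~\ref{lem:equations} it suffices to check~\eqref{B3} and~\eqref{B4} for the numbers~\eqref{eq:xy}. These conditions are empty when $h=2$, which leaves $n=h=3$. Here $g_1=g_2=\frac12$, so $\lambda=2$ and $Y_1=Y_2=0$. Thus $x_2=2\omega_2\geq\omega_2$ and $y_2=0=w_2(g_2-g_1)$, as required.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:horizon} are now proved.

\section{Proof of Theorem~\ref{thm:deadline} and Corollary~\ref{cor:unlimited}}

The probability of meeting within $h$ rounds does not depend on the order of these rounds. This lets us replace the discharging by an average over orders.

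\begin{proof}[Proof of Theorem~\ref{thm:deadline}]
For a pair of tactics, let $L=\sum_{k=1}^{h-1}\rho_k$. By~\eqref{eq:tail} we have $\Pb(T>h)=1-\frac hn+\frac Ln$. By~\eqref{eq:pure}, an Anderson-Weber strategy with parameter $\theta$ has $\Exp L=\alpha'\theta^2+\beta'(1-\theta)^2$, which equals $\frac{\alpha'\beta'}{\alpha'+\beta'}$ for the stated $\theta$. For $h=n$, two identity tactics have $L=\beta'$ and $\Pb(T>n)=d_n$. So in this case $\beta'=nd_n$, which gives the closed formula.

It remains to show that $\Exp L\geq\frac{\alpha'\beta'}{\alpha'+\beta'}$ for every strategy. Put $\lambda'=\alpha'/\beta'$ and $\omega=\beta'/\binom h2$, so that $\lambda'\omega=2/h$. By Lemma~\ref{lem:average}, applied to $\lambda'$ with all weights equal to $\omega$, it suffices to prove that every pair of tactics satisfies
\begin{equation}\label{eq:deadline}
L\geq\frac2h\sum_{k=1}^{h-1}s_k+\omega\sum_{k=1}^{h-1}u_k.
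\end{equation}

Suppose that $e_0,\ldots,e_{h-1}$ consist of $r$ distinct edges, with multiplicities $\mu_1,\ldots,\mu_r$. Let $D$ be the number of unordered disjoint pairs among these $r$ edges. We claim that
\begin{equation}\label{eq:distinct}
L\geq h-r+\omega D.
\end{equation}
This is clear for $r=1$, so let $r\geq2$. As $L$ is determined by $\Pb(T>h)$, reordering the first $h$ rounds does not change it. List the $r$ distinct edges first, in a uniformly random order, and then the $h-r$ repeats, each of which has loss $1$. For $1\leq k\leq r-1$, let $a_k\leq k$ be the number of edges that precede the one with index $k$ and are disjoint from it. Its mean is $kD/\binom r2$. By Lemma~\ref{lem:loss} and concavity, the loss at index $k$ is at least $a_kg_k/k$. Averaging over the order, we get
\[L\geq h-r+D\cdot\frac{g_1+\cdots+g_{r-1}}{1+\cdots+(r-1)}.\]
Since $g_k/k$ is non-increasing, the last fraction is non-increasing in $r$. It equals $\omega$ for $r=h$, so~\eqref{eq:distinct} follows.

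Now put $Z=\sum_{i=1}^r(\mu_i-1)(h-\mu_i)\geq0$. We have $\sum_ks_k=\sum_i\binom{\mu_i}2$, and therefore
\[h-r-\frac2h\sum_ks_k=\sum_{i=1}^r(\mu_i-1)\Bigl(1-\frac{\mu_i}h\Bigr)=\frac Zh.\]
Also, $\sum_ku_k$ is the sum of $\mu_i\mu_j$ over the $D$ disjoint pairs. Since $\mu_i\mu_j\leq1+(\mu_i-1)\mu_j+(\mu_j-1)\mu_i$, we get $\sum_ku_k\leq D+Z$. Hence~\eqref{eq:deadline} follows from~\eqref{eq:distinct} provided that $Z=0$ or $\omega\leq1/h$.

If $h=2$, then $Z=0$. If $h\leq n-1$, then $\omega\leq g_1=\frac1{n-1}\leq\frac1h$. If $h=n\geq3$, then $\omega=\frac{2d_n}{n-1}\leq\frac1n$, because $d_3=\frac13$ and $d_n\leq\frac38$ for $n\geq4$. These cases cover all possibilities.
\end{proof}

To pass to the unlimited game, we apply a union bound to the rounds after the $n$-th.

\begin{proof}[Proof of Corollary~\ref{cor:unlimited}]
Let $T^*$ be the waiting time in the unlimited game, and suppose that $0<b\leq\Pb(T^*>n)$. In each round the players are at the same location with probability $\frac1n$, so $\Pb(T^*>n+i)\geq\max(0,b-\frac in)$ for $i\geq1$. The right side is a convex function of $i$ whose integral over $[0,\infty)$ is $b^2n/2$. By the trapezoid rule, its sum over $i\geq1$ is at least $b^2n/2-b/2$. Applying Theorem~\ref{thm:main} to the first $n$ rounds, we get
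\[\Exp T^*=\Exp\min(T^*,n+1)+\sum_{i\geq1}\Pb(T^*>n+i)\geq\Bigl(0.6045+\frac{b^2}2\Bigr)n+\frac{1-b}2.\]
By Theorem~\ref{thm:deadline}, we may use any $b>0$ with $\frac1b\geq\frac n{n-1}+\frac1{d_n}$. The choice $b=\frac29$ is valid for all $n\geq2$. It gives $\Exp T^*\geq0.629n+\frac7{18}$, which exceeds $0.64n$ for $n\leq35$. For $n\geq36$ we have $\frac n{n-1}+\frac1{d_n}<1.03+2.72=\frac{15}4$. So we may take $b=\frac4{15}$, and then $0.6045+b^2/2>0.64$.
\end{proof}

\end{document}
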